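\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\mathbb{C}^+}

\begin{document}
\title{Square-Root Regularity of the Limiting Spectral Density of Mar\v{c}enko-Pastur Type Matrices for Almost Every Aspect Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F_\gamma$ be the limiting spectral distribution of $\bW_n=\bB_n+n^{-1}\bX_n^*\bA_n\bX_n$, where $\bX_n$ is $p\times n$ with i.i.d.\ standardized entries, $p/n\to\gamma$, and the spectral measures of $\bA_n$ and $\bB_n$ converge to probability measures $\calA\neq\delta_0$ and $\calB$. Outside a finite set, $F_\gamma$ is known to have a continuous density $f_\gamma$, which may have cubic-root cusps. With no further assumption on $\calA$ or $\calB$, we prove that for Lebesgue-almost every $\gamma$ the following hold outside that finite set. The function $f_\gamma^2$ is locally Lipschitz, the Stieltjes transform is locally H\"older continuous with the optimal exponent $1/2$, and at every zero $x_0$ the density is a multiple, possibly zero, of a one-sided square root, up to an error $o(|x-x_0|^{1/2})$. The local Lipschitz constant of $f_\gamma^2$ is locally integrable in $\gamma$. We also construct compactly supported $\calA$ and $\calB$ for which the exceptional ratios form a set of Hausdorff dimension one.

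\noindent{\bf Keywords}: Random Matrix Theory, Mar\v{c}enko-Pastur equation, Stieltjes transform, generic regularity.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\bX_n$ be a $p\times n$ matrix whose entries are independent copies of a fixed complex random variable with mean $0$ and variance $1$. We are concerned with the eigenvalues of
\[
\bW_n=\bB_n+n^{-1}\bX_n^*\bA_n\bX_n
\]
as $p/n\to\gamma\in(0,\infty)$, under the following conditions.
\begin{itemize}
\item[\textbf{C1}] $\bA_n$ is real, diagonal and deterministic, and its spectral measure tends weakly to a probability measure $\calA\neq\delta_0$.
\item[\textbf{C2}] $\bB_n$ is Hermitian and independent of $\bX_n$, and its spectral measure almost surely tends weakly to a non-random probability measure $\calB$.
\end{itemize}
Write $m_\mu(z)=\int(x-z)^{-1}d\mu(x)$ for the Stieltjes transform of $\mu$ on the upper half-plane $\Cp$. By \citet{MP} and \citet{SB}, the spectral measure of $\bW_n$ almost surely tends to a probability measure $F_\gamma$, whose Stieltjes transform $m=m_\gamma$ solves
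\begin{equation}\label{eq:main}
m(z)=m_\calB\big(z-\gamma g(m(z))\big),\qquad g(m)=\int\frac{u\,d\calA(u)}{1+um}.
\end{equation}
Our subject is the smoothness of $F_\gamma$ when nothing more is assumed about $\calA$ and $\calB$.

The case $\calB=\delta_0$ was analyzed by \citet{SC}. \citet{Li} treated general $\calB$, assuming that $\calA$ has a second moment. The main theorem there (Theorem 3.1) concerns the set $D$ of real points near which $m_\calB$ is bounded. It states that $m$ has continuous boundary values on $D$, and that $F_\gamma$ has on $D$ a continuous density which is analytic where positive. The same paper obtains a square-root expansion at edges that arise as local extrema of an analytic inverse function.

In the language of free probability, $F_\gamma$ is the free convolution of $\calB$ with a compound free Poisson law, and that literature goes further. By the work of \citet{Bel} and \citet{HW}, the moment condition can be dropped and $D$ can be enlarged to the complement of a finite set. For the size of the density near its zeros, \citet{Bia} proved a cubic-root bound for free convolution with a semicircular law. \citet{BWZ} extended it to all freely infinitely divisible laws, which covers \eqref{eq:main}, and gave examples where it is sharp. In the semicircular case, \citet{Pes} showed that the $1/3$-H\"older seminorm of the density is locally in $L^3$ as a function of time. Precise descriptions of edges and cusps are available under structural hypotheses, such as power-law densities \citep{BES,Mor} or a bounded solution of the Dyson equation \citep{AEK}. For arbitrary measures, we know of no result that passes the exponent $1/3$.

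We show that the exponent is $1/2$ for every pair $(\calA,\calB)$ and Lebesgue-almost every $\gamma$. For such $\gamma$, and outside the finite set just mentioned, the square of the density is locally Lipschitz, $m$ is locally $1/2$-H\"older, and the density has an expansion of square-root order at each of its zeros. The Mar\v{c}enko-Pastur law shows that $1/2$ cannot be raised. Some ratios must be excluded because of cusps, and we show that the excluded set, which depends on $(\calA,\calB)$, can have Hausdorff dimension one.

Regularity for almost every value of a parameter is a known theme for equilibrium measures. See \citet{KM} for analytic potentials and \citet{CF} for $C^{2,\alpha}$ potentials. Here the data have no smoothness, so near-cusps may appear on infinitely many scales at once. Our main tool for summing over the scales is a superharmonic function attached to an arbitrary Nevanlinna measure (Lemma \ref{lem:super}).

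Section \ref{sec:prelim} recalls how \eqref{eq:main} is inverted. Section \ref{sec:density} contains the main theorem. Section \ref{sec:zero} describes the density near its zeros, and Section \ref{sec:exceptional} constructs a large set of exceptional ratios. Classical tools are listed in Appendix \ref{app:tools}, and Lemma \ref{lem:super} is proved in Appendix \ref{app:super}.

\section{Preliminary results}\label{sec:prelim}

We write $w=\xi+iv$, $\phi_w(t)=(t-w)^{-1}$, and $|E|$ for the Lebesgue measure of $E$. The subscript $\gamma$ is dropped when it is fixed. Put
\[
S_\gamma=\big\{x\in\R:\ \calB(\{x\})\geq\gamma\,(1-\calA(\{0\}))\big\}.
\]
This set is finite, shrinks as $\gamma$ grows, and does not meet $D$.

The function $\psi=-g\circ m_\calB$ maps $\Cp$ analytically into itself and does not depend on $\gamma$. Since $|u/(1+um)|\leq1/\Im m$ and $v\Im m_\calB(iv)\to1$, dominated convergence gives $\psi(iv)/v\to0$ as $v\to\infty$. Its Nevanlinna representation is therefore
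\[
\psi(w)=a+\int\Big(\frac1{t-w}-\frac t{1+t^2}\Big)d\rho(t),\qquad a\in\R,\quad 0<\int\frac{d\rho(t)}{1+t^2}<\infty.
\]
Let $I(w)=\int|\phi_w|^2d\rho\in(0,\infty]$ for $w\in\Cp\cup\R$. On $\Cp$ we have $I=\Im\psi/v=\alpha\beta$, where
\[
\alpha(w)=\int|\phi_w|^2d\calB=\frac{\Im m_\calB(w)}{v},\qquad
\beta(w)=\int\frac{u^2\,d\calA(u)}{|1+um_\calB(w)|^2}.
\]
Four more functions on $\Cp$ will be used throughout:
\begin{equation}\label{eq:defs}
T=\int\phi_w^2\,\overline{\phi_w}\,d\rho,\qquad \Psi=\int\phi_w^3\,d\rho,\qquad
Y=\Im T=v\int|\phi_w|^4d\rho,\qquad N=|T|.
\end{equation}
Here $\Psi=\psi''/2$ is holomorphic and $T=\partial I/\partial w$. Using $\phi_w-\overline{\phi_w}=2iv|\phi_w|^2$, we get
\begin{gather}
|\nabla I|=2N,\qquad \partial_vI=-2Y,\qquad|\Psi-T|\leq2Y,\qquad 0<Y\leq N,\label{eq:basic}\\
s-\psi'(w)=s-I(w)-2ivT(w),\qquad s\in\R.\label{eq:deriv}
\end{gather}
The last term of \eqref{eq:deriv} has real part $2vY>0$. Hence
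\begin{equation}\label{eq:lower}
|s-\psi'(w)|\geq\max\{s-I(w),\,2vN(w)\}>0\qquad\text{if }I(w)\leq s.
\end{equation}
Restricting the integral that defines $Y$ gives
\begin{equation}\label{eq:mass}
\rho([\xi-v,\xi+v])\leq4v^3\,Y(\xi+iv).
\end{equation}
Every directional derivative of $T$, $\Psi$ or $Y$ has modulus at most $3Y/v$; see \eqref{eq:ids}. Thus $\log N$ and $\log Y$ are $3$-Lipschitz for the hyperbolic metric $|dw|/v$. We call this the \emph{Harnack property}.

Finally, let
\[
Z_\gamma(w)=w-\gamma\psi(w),\qquad\Omega_\gamma=\{w\in\Cp:\gamma I(w)<1\},\qquad\Omega_\gamma^*=\{w\in\Cp\cup\R:\gamma I(w)\leq1\}.
\]
The integral defining $\psi$ converges on $\Omega_\gamma^*$, and $\Im Z_\gamma(w)=v(1-\gamma I(w))$. The next two lemmas are essentially known; see \citet{Bia} and \citet[Section 3.1]{HW}. We prove them because we need uniformity in $\gamma$.

\begin{lemma}\label{lem:inverse}
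$Z_\gamma$ is a $2$-Lipschitz homeomorphism of $\Omega_\gamma^*$ onto $\Cp\cup\R$. Its inverse $h_\gamma$ maps $\Cp$ onto $\Omega_\gamma$, and on $\Cp$ we have $h_\gamma(z)=z-\gamma g(m_\gamma(z))$ and $m_\gamma=m_\calB\circ h_\gamma$. Moreover, $h_\gamma(z)$ stays bounded when $z$ and $\gamma$ do.
\end{lemma}
\begin{proof}
The set $\Omega_\gamma^*$ is closed by Fatou's lemma. For distinct $w,w'\in\Omega_\gamma^*$,
\begin{equation}\label{eq:diff}
Z_\gamma(w)-Z_\gamma(w')=(w-w')\Big(1-\gamma\int\phi_w\phi_{w'}\,d\rho\Big).
\end{equation}
The last factor has modulus at most $2$ and real part at least $\frac\gamma2\int|\phi_w-\overline{\phi_{w'}}|^2d\rho>0$. So $Z_\gamma$ is $2$-Lipschitz and injective. Given $\gamma_2$, choose $w_0\in\Cp$ with $\gamma_2I(w_0)\leq1/4$. For $\gamma\leq\gamma_2$, Cauchy-Schwarz gives $|Z_\gamma(w)-Z_\gamma(w_0)|\geq|w-w_0|/2$. This proves the last assertion and shows that $Z_\gamma$ is proper. For $z\in\Cp$, the point $w=z-\gamma g(m(z))$ lies in $\Cp$, and \eqref{eq:main} says that $m(z)=m_\calB(w)$ and $Z_\gamma(w)=z$. As $\Im z>0$, we have $w\in\Omega_\gamma$. The range of $Z_\gamma$ is closed and contains $\Cp$, which completes the proof.
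\end{proof}

\begin{lemma}\label{lem:bounded}
Let $0<\gamma_1\leq\gamma_2$, and let $K$ be a compact interval disjoint from $S_{\gamma_1}$. There is $C$ such that, for $\gamma\in[\gamma_1,\gamma_2]$ and $z,z'\in K+i(0,1]$,
\[
\alpha(h_\gamma(z))\leq C,\qquad|m_\gamma(z)-m_\gamma(z')|\leq C|h_\gamma(z)-h_\gamma(z')|.
\]
\end{lemma}
\begin{proof}
The second bound follows from the first by Cauchy-Schwarz. On $\Omega_\gamma$ we have $\gamma\alpha\beta<1$ and $\beta\geq(1+|m_\calB|^2)^{-1}\int u^2(1+u^2)^{-1}d\calA$. It is therefore enough to bound $m_\gamma(z)$.

If it is unbounded, there are $z_j\to x\in K$ and $\gamma^{(j)}\to\gamma\in[\gamma_1,\gamma_2]$ with $m_j=m_{\gamma^{(j)}}(z_j)\to\infty$. Put $w_j=h_{\gamma^{(j)}}(z_j)$ and $a_0=1-\calA(\{0\})$. Since $\alpha(w_j)\geq|m_j|^2$, we have $|g(m_j)|^2\leq\beta(w_j)\to0$, so $w_j\to x$. Fatou's lemma gives $\liminf|m_j|^2\beta(w_j)\geq a_0$, hence $\limsup\alpha(w_j)/|m_j|^2\leq1/(\gamma a_0)$. For fixed $r>0$ and large $j$,
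\[
|m_j|\leq\big(\calB([x-r,x+r])\,\alpha(w_j)\big)^{1/2}+2/r .
\]
Thus $\calB([x-r,x+r])\geq\gamma a_0$ for all $r$. This places $x$ in $S_{\gamma_1}$, a contradiction.
\end{proof}

\section{Regularity of the density function}\label{sec:density}

\begin{theorem}\label{thm:main}
Let $\calA\neq\delta_0$ and $\calB$ be probability measures on $\R$.
\begin{itemize}
\item[(i)] For every $\gamma>0$, $m_\gamma$ extends continuously to $(\Cp\cup\R)\setminus S_\gamma$. On $\R\setminus S_\gamma$, $F_\gamma$ has the continuous density $f_\gamma=\pi^{-1}\Im m_\gamma$, which is analytic where positive.
\item[(ii)] For almost every $\gamma>0$, $f_\gamma^2$ is locally Lipschitz on $\R\setminus S_\gamma$, and $m_\gamma$ is locally $1/2$-H\"older on $(\Cp\cup\R)\setminus S_\gamma$.
\item[(iii)] There is an absolute constant $\delta>0$ with the following property. Let $0<\gamma_1<\gamma_2$, let $K$ be a compact interval disjoint from $S_{\gamma_1}$, and put
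\[
M_K(\gamma)=\sup_{z\neq z'\in K+i[0,1]}\frac{\big|(\Im m_\gamma(z))^2-(\Im m_\gamma(z'))^2\big|+|m_\gamma(z)-m_\gamma(z')|^2}{|z-z'|}.
\]
Then there is $C=C(\calA,\calB,K,\gamma_1,\gamma_2)$ such that
\[
\big|\{\gamma\in[\gamma_1,\gamma_2]:M_K(\gamma)>\lambda\}\big|\leq C\lambda^{-1-\delta},\qquad\lambda>0 .
\]
In particular, $\int_{\gamma_1}^{\gamma_2}M_K(\gamma)\,d\gamma<\infty$.
\end{itemize}
\end{theorem}

Part (i) contains Theorem 3.1 of \citet{Li} and is not new, as explained in Section \ref{sec:intro}. The contribution lies in (ii) and (iii). The constant $\delta$ comes from a compactness argument and is not explicit.

The proof rests on a lower bound for
\[
\Lambda_s(w)=\frac{|s-\psi'(w)|}{v},\qquad s=1/\gamma,\quad w\in\Omega_\gamma .
\]
By \eqref{eq:lower}, $\Lambda_s(w)\leq\varepsilon$ forces $|\nabla I(w)|\leq\varepsilon$ and $|s-I(w)|\leq\varepsilon v$. So $s$ is nearly a critical value of $I$, and we need an estimate of Sard type. A direct count shows that each dyadic range of $v$ contributes a set of values $s$ of measure $O(\varepsilon)$, which cannot be summed. The next subsection shows that $|\nabla I|$ rarely becomes small again once it has been large.

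\subsection{An estimate of Sard type}

In this subsection all constants are absolute.

\begin{lemma}\label{lem:super}
There are $\delta>0$ and $C$ such that, for every positive measure $\rho$ with $0<\int(1+t^2)^{-1}d\rho<\infty$, some smooth superharmonic function $H$ on $\Cp$ satisfies
\[
C^{-1}N^{-\delta}\leq H\leq CN^{-\delta}.
\]
\end{lemma}

The proof is given in Appendix \ref{app:super}. For a bounded half-open interval $Q$ with midpoint $x_Q$, put
\[
w_Q=x_Q+i|Q|,\qquad N_Q=N(w_Q),\qquad\widehat Q=Q+i(0,|Q|],\qquad W_Q=Q+i(|Q|/2,|Q|].
\]
The boxes $W_{Q'}$, for $Q'$ a dyadic subinterval of $Q$, partition $\widehat Q$. By the Harnack property, there is $C_0$ with $C_0^{-1}N_Q\leq N\leq C_0N_Q$ on $W_Q$.

\begin{lemma}\label{lem:hall}
If $Q_j$ are disjoint dyadic subintervals of $Q$ with $N_{Q_j}\leq\lambda$, then $\sum_j|Q_j|\leq C(\lambda/N_Q)^\delta|Q|$.
\end{lemma}
\begin{proof}
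We follow the classical proof of Hall's lemma \citep[Chapter 12]{Dur}. We may assume that the family is finite. Let $\calG(w,\omega)=\frac12\log(1+4\,\Im w\,\Im\omega/|w-\omega|^2)$ be the Green function of $\Cp$, and put
\[
P(w)=\sum_j\frac1{|Q_j|}\int_{Q_j}\calG(w,x+i|Q_j|)\,dx .
\]
The quotient $\calG(i,x+iv')/v'$ is at most $2/(x^2+1/4)$ if $|v'-1|\geq1/2$, and at most $\log(1+6/x^2)$ otherwise. Both bounds are integrable in $x$, and the $Q_j$ are disjoint. After translating and dilating, we conclude that $P\leq C$ on $\Cp$.

The function $P$ is continuous, tends to $0$ at $\R\cup\{\infty\}$, and is harmonic off the closed segments $\overline{Q_j}+i|Q_j|$. On these segments $H\geq c\lambda^{-\delta}$. The minimum principle gives $H\geq c'\lambda^{-\delta}P$ on $\Cp$. Finally, $\calG(w_Q,\omega)\geq c\,\Im\omega/|Q|$ for $\omega\in\widehat Q$, so $P(w_Q)\geq c\sum_j|Q_j|/|Q|$. Since $H(w_Q)\leq CN_Q^{-\delta}$, the lemma follows.
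\end{proof}

\begin{lemma}\label{lem:sard}
Let $Q_0$ be a bounded half-open interval and let $\varepsilon>0$. There is a family $\calF$ of dyadic subintervals of $Q_0$, with a region $\calR_Q\subset\widehat Q$ and an interval $\Delta_Q\subset\R$ for each $Q\in\calF$, such that:
\begin{itemize}
\item[(a)] $\sum_{Q\in\calF}|\Delta_Q|\leq C\varepsilon^{1+\delta}N_{Q_0}^{-\delta}|Q_0|$;
\item[(b)] $N\leq C\varepsilon$ on $\calR_Q$, and if $\xi+iv\in\calR_Q$ then $\xi+i[v,|Q|]\subset\calR_Q$;
\item[(c)] if $w\in\widehat{Q_0}$, $I(w)<s$ and $\Lambda_s(w)\leq\varepsilon$, then $w\in\calR_Q$ and $s\in\Delta_Q$ for some $Q\in\calF$.
\end{itemize}
\end{lemma}
\begin{proof}
We use a standard stopping-time construction. Call a dyadic interval $Q\subset Q_0$ \emph{low} if $N_Q\leq C_0\varepsilon$, and \emph{high} if $N_Q\geq C_1\varepsilon$. By Lemma \ref{lem:hall}, we can fix $C_1>C_0$ so that the low subintervals of a high interval cover at most half of it.

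Let $\calF_1$ consist of the maximal low intervals. Given $\calF_k$, take the maximal high subintervals of its members, and let $\calF_{k+1}$ consist of the maximal low subintervals of those. The total length is at least halved at each step. With $\calF=\bigcup_k\calF_k$, Lemma \ref{lem:hall} gives
\begin{equation}\label{eq:packing}
\sum_{Q\in\calF}|Q|\leq2\sum_{Q\in\calF_1}|Q|\leq C(\varepsilon/N_{Q_0})^\delta|Q_0|.
\end{equation}

For $Q\in\calF$, let $\calR_Q$ be the union of the boxes $W_{Q'}$ over the dyadic $Q'\subset Q$ that lie in no high subinterval of $Q$. Then (b) holds, with $N\leq C_0C_1\varepsilon$. Each point of $\calR_Q$ is joined to $w_Q$ within $\calR_Q$ by a vertical and a horizontal segment, of total length at most $2|Q|$. By \eqref{eq:basic}, $|I-I(w_Q)|\leq4C_0C_1\varepsilon|Q|$ on $\calR_Q$. Let $\Delta_Q$ be the closed interval with center $I(w_Q)$ and radius $(4C_0C_1+1)\varepsilon|Q|$. Then (a) follows from \eqref{eq:packing}.

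Let $w$ and $s$ be as in (c), with $w\in W_{Q'}$. By \eqref{eq:lower}, $N(w)\leq\varepsilon$ and $|s-I(w)|\leq\varepsilon v$. So $Q'$ is low. Let $Q$ be the smallest member of $\calF$ containing $Q'$. If $Q'$ lay in a high subinterval of $Q$, it would lie in a smaller member of $\calF$. Hence $w\in\calR_Q$, and then $s\in\Delta_Q$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

(i) The continuous extension is given by Lemmas \ref{lem:inverse} and \ref{lem:bounded}, and Stieltjes inversion identifies the density. Suppose that $f(x)>0$. Since $\Im m=\alpha(h)\Im h$ and $\alpha(h)$ is bounded near $x$, we have $h(x)\in\Cp$. By \eqref{eq:lower}, $Z'(h(x))\neq0$. So $h$ and $m=m_\calB\circ h$ continue analytically to a neighborhood of $x$.

(iii) By continuity, the supremum may be taken over $K+i(0,1]$. For $z\in\Cp$, the implicit function theorem shows that $h_\gamma(z)$, and hence $m_\gamma(z)$, is continuous in $\gamma$. So $M_K$ is lower semicontinuous, and in particular measurable.

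By Lemma \ref{lem:inverse}, there is $Q_0$ such that $h_\gamma(K+i(0,1])\subset\widehat{Q_0}$ for all $\gamma\in[\gamma_1,\gamma_2]$. Fix $\varepsilon>0$ and apply Lemma \ref{lem:sard}. Outside a set of $\gamma\in[\gamma_1,\gamma_2]$ of measure at most $C\varepsilon^{1+\delta}$, the number $s=1/\gamma$ lies in no $\Delta_Q$. For such $\gamma$ we have $\Lambda_s>\varepsilon$ on $\widehat{Q_0}\cap\Omega_\gamma$.

Let $z\in K+i(0,1]$ and $w=h(z)$. Then $|Z'(w)|\geq\gamma\varepsilon v$. By \eqref{eq:lower}, also $|Z'(w)|\geq1-\gamma I(w)=\Im z/v$. Therefore
\begin{equation}\label{eq:hprime}
v\,|h'(z)|\leq\frac1{\gamma\varepsilon},\qquad\Im z\,|h'(z)|^2\leq\frac1{\gamma\varepsilon}.
\end{equation}
Now $\Im m(z)=\alpha(w)v$ and $|m'(z)|\leq\alpha(w)|h'(z)|$. By Lemma \ref{lem:bounded},
\[
\Im m(z)\,|m'(z)|\leq C/\varepsilon,\qquad|m'(z)|\leq C(\varepsilon\,\Im z)^{-1/2}.
\]
The first inequality makes $(\Im m)^2$ Lipschitz with constant $2C/\varepsilon$. Given $z$ and $z'$, integrate the second along the path that rises from $z$ to the height $\min\{1,\max(\Im z,\Im z')+|z-z'|\}$, moves horizontally, and descends to $z'$. This gives $|m(z)-m(z')|^2\leq C|z-z'|/\varepsilon$. Hence $M_K(\gamma)\leq C/\varepsilon$, and we take $\varepsilon=C/\lambda$.

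(ii) Apply (iii) to all admissible $K$ and $[\gamma_1,\gamma_2]$ with rational endpoints. This suffices, because a point outside $S_\gamma$ is also outside $S_{\gamma_1}$ when $\gamma_1<\gamma$ is close enough to $\gamma$. \qed

\section{Behavior near a zero of the density}\label{sec:zero}

\begin{theorem}\label{thm:zero}
Let $\calA\neq\delta_0$ and $\calB$ be probability measures on $\R$. For almost every $\gamma>0$, the following holds at every $x_0\in\R\setminus S_\gamma$. The limit
\[
\kappa(x_0)=\lim_{z\in\Cp\cup\R,\ z\to x_0}\frac{(m(z)-m(x_0))^2}{x_0-z}
\]
exists and is real. If $f(x_0)=0$, then
\begin{equation}\label{eq:sqrt}
f(x)=\frac1\pi\sqrt{\max\{\kappa(x_0)(x-x_0),0\}}+o(|x-x_0|^{1/2}),\qquad x\to x_0 .
\end{equation}
The set where $\kappa\neq0$ is countable, and $f^2$ is differentiable at all other points of $\R\setminus S_\gamma$.
\end{theorem}

Theorem 5.1 of \citet{Li} gives a convergent expansion for every $\gamma$, at edges where the inverse function is analytic and has a local extremum. Theorem \ref{thm:zero} gives only the leading term and omits a null set of ratios, but it makes no hypothesis on the zero. In particular it applies where components of the support accumulate, and where $h(x_0)$ lies in the support of $\calB$. We do not assert that $\kappa\neq0$ at every edge.

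\begin{lemma}\label{lem:dichotomy}
Almost every $s>0$ has the following two properties. First, $\Lambda_s$ has a positive lower bound on each bounded subset of $\Omega_{1/s}$. Second, for every real $\xi$ with $I(\xi)=s$, as $v\downarrow0$ either $\Lambda_s(\xi+iv)\to\infty$, or
\begin{equation}\label{eq:J}
s-\psi'(\xi+iv)=-2ivJ+o(v)\quad\text{for some real }J\neq0 .
\end{equation}
\end{lemma}
\begin{proof}
The first property follows from Lemma \ref{lem:sard}, with $Q_0=[-k,k)$ for $k\in\mathbb N$ and $\varepsilon\to0$.

For the second, consider the closed sets $A_k=\{\xi:N(\xi+iv)\leq k\text{ for }0<v\leq1\}$. We claim that $T(\xi+iv)$ has a real limit as $v\downarrow0$ for almost every $\xi\in A_k$. By \eqref{eq:basic} and the Harnack property, $\Psi$ is nontangentially bounded at each point of $A_k$. By Theorem \ref{thm:fatou}, it has a limit at almost all of them. Since $|T-\Psi|\leq2Y$ and $\Im T=Y$, it remains to show that $Y(\xi+iv)\to0$ at each density point $\xi$ of $A_k$.

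By \eqref{eq:mass}, $\rho([x-r,x+r])\leq4kr^3$ for $x\in A_k$ and $r\leq1$. In particular $\rho(A_k)=0$. The components of $(\xi-r,\xi+r)\setminus A_k$ have total length $o(r)$, and each has an endpoint in $A_k$. So $\rho((\xi-r,\xi+r))=o(r^3)$. A dyadic decomposition now gives
\[
Y(\xi+iv)\leq C\sum_{j\geq0:\ 2^jv\leq1}2^{-j}\,\frac{\rho((\xi-2^jv,\xi+2^jv))}{(2^jv)^3}+O(v)\longrightarrow0,
\]
which proves the claim.

Let $A_k'\subset A_k$ be the null set on which $T$ has no real limit. If $\xi,\xi'\in A_k$ and $r=|\xi-\xi'|\leq1$, integrating $\nabla I$ along the path $\xi,\ \xi+ir,\ \xi'+ir,\ \xi'$ gives $|I(\xi)-I(\xi')|\leq Ckr$. So each $I(A_k')$ is null, and we discard these values of $s$. For all positive integers $k$ and $\varepsilon$, we also discard the values that lie in infinitely many of the intervals $\Delta_Q$ attached to $Q_0=[-k,k)$ and $\varepsilon$. They form a null set by Lemma \ref{lem:sard}(a) and the Borel-Cantelli lemma.

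Take a remaining $s$, and suppose that $I(\xi)=s$ and $\liminf_{v\downarrow0}\Lambda_s(\xi+iv)<\varepsilon$ for an integer $\varepsilon$. Note that $I(\xi+iv)<s$ for all $v>0$. Since $s$ lies in only finitely many $\Delta_Q$, Lemma \ref{lem:sard}(c) provides a single region $\calR_Q$ containing points $\xi+iv$ with $v$ arbitrarily small. By Lemma \ref{lem:sard}(b), $\xi$ belongs to some $A_k$. As $s\notin I(A_k')$, $T(\xi+iv)$ tends to a real number $J$. Then $s-I(\xi+iv)=2\int_0^vY(\xi+iv')\,dv'=o(v)$, and \eqref{eq:deriv} gives the expansion in \eqref{eq:J}. The first property rules out $J=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
Let $s=1/\gamma$ be as in Lemma \ref{lem:dichotomy}. By its first property and the argument for \eqref{eq:hprime}, $h$ is locally $1/2$-H\"older on $\Cp\cup\R$.

If $h(x_0)\in\Cp$, then $m$ is analytic at $x_0$ and $\kappa(x_0)=0$. Assume from now on that $\xi=h(x_0)$ is real, so that $f(x_0)=0$. If $\gamma I(\xi)<1$, then \eqref{eq:diff} gives $|z-x_0|\geq(1-\sqrt{\gamma I(\xi)})\,|h(z)-\xi|$, and $\kappa(x_0)=0$ by Lemma \ref{lem:bounded}.

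Suppose that $\gamma I(\xi)=1$. Let $G$ be the Stieltjes transform of the probability measure $\gamma\phi_\xi^2\,d\rho$. Then \eqref{eq:diff} becomes $Z(w)-x_0=-(w-\xi)^2G(w)$, so
\[
\Theta(z):=\frac{(h(z)-\xi)^2}{x_0-z}=\frac1{G(h(z))},\qquad z\in\Cp .
\]
Since $v|G'|\leq\Im G$, we have $|Z'(\xi+iv)|\leq3v|G(\xi+iv)|$. In the first case of Lemma \ref{lem:dichotomy}, therefore, $G(\xi+iv)\to\infty$. In the second case, integrating \eqref{eq:J} gives $Z(\xi+iv)-x_0=\gamma Jv^2+o(v^2)$, so $G(\xi+iv)\to\gamma J$. In both cases $\Theta$ has a real limit $\Theta_0$ along the arc $z=Z(\xi+iv)$.

The H\"older bound on $h$ shows that $\Theta$ is bounded near $x_0$. By Theorem \ref{thm:lindelof}, $\Theta_0$ is its nontangential limit. The same bound shows that the functions $\omega\mapsto\Theta(x_0+r\omega)$, $0<r\leq1$, are equicontinuous on the closed upper unit half-circle. They therefore converge to $\Theta_0$ uniformly as $r\to0$. That is, $\Theta(z)\to\Theta_0$ as $z\to x_0$ in $\Cp\cup\R$.

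By Lemma \ref{lem:bounded}, the functions $\phi_{h(z)}$ are bounded in $L^2(\calB)$ as $z\to x_0$ in $\Cp$. Hence $\alpha(\xi):=\int\phi_\xi^2d\calB$ is finite, and $\phi_{h(z)}\to\phi_\xi$ weakly in $L^2(\calB)$. It follows that $m(x_0)=\int\phi_\xi\,d\calB$ and
\[
\frac{m(z)-m(x_0)}{h(z)-\xi}=\int\phi_{h(z)}\phi_\xi\,d\calB\longrightarrow\alpha(\xi).
\]
By continuity this holds for real $z$ as well. Thus $\kappa(x_0)=\alpha(\xi)^2\Theta_0$.

To obtain \eqref{eq:sqrt}, apply the identity $2(\Im\omega)^2=|\omega^2|-\Re(\omega^2)$ to $\omega=m(x)-m(x_0)$. If $\kappa(x_0)\neq0$, then $x_0$ is an endpoint of a component of the open set $\{f>0\}$, and there are countably many such points. If $\kappa(x_0)=0$, then either $f$ is analytic at $x_0$ or $f(x)^2=o(|x-x_0|)$.
\end{proof}

\begin{remark}
With $g(m)=-m$, equation \eqref{eq:main} describes the free convolution of $\calB$ with the semicircular law of variance $\gamma$. Then $\rho=\calB$ and $\alpha=I$, so Lemma \ref{lem:bounded} is immediate. The other proofs are unchanged, and Theorems \ref{thm:main} and \ref{thm:zero} hold with $S_\gamma=\emptyset$. In particular, for any initial law, the local $1/2$-H\"older seminorm of the density is locally square integrable over positive times. This may be compared with the estimate for the exponent $1/3$ in \citet{Pes}.
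\end{remark}

\section{The exceptional ratios}\label{sec:exceptional}

The null set in Theorem \ref{thm:main}(ii) cannot be replaced by a countable set, or by a set of dimension less than one.

\begin{theorem}\label{thm:exceptional}
Let $\calA=\delta_1$. There is a compactly supported probability measure $\calB$ such that the set of $\gamma>1$ for which $f_\gamma$ is not locally $1/2$-H\"older on $\R$ has Hausdorff dimension one.
\end{theorem}

\begin{proof}
We first construct finitely supported measures $\rho_n$ and nested sets $E_n$, each a finite union of disjoint closed intervals of a common length $\lambda_n$. Let $I_n$ and $T_n$ be the functions attached to $\rho_n$. They are smooth away from its support. Start from $\rho_0=\delta_0$ and $E_0=[1/4,1/2]$.

Suppose that $\rho_{n-1}$ and $E_{n-1}$ are given. To the right of the support of $\rho_{n-1}$, $I_{n-1}$ decreases from $\infty$ to $0$. Its inverse $\xi(s)$ is bi-Lipschitz on $E_0$, and $j(s)=-T_{n-1}(\xi(s))$ is positive and bounded there. Let $\varepsilon$ and $d$ be small, and put $\ell=\varepsilon d$ and $v=\varepsilon^2d$. In each interval of $E_{n-1}$, choose $r_n=\lfloor\lambda_{n-1}/d\rfloor$ non-overlapping subintervals of length $d$. Let $s_1<s_2<\cdots$ be all their midpoints, and define
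\[
\rho_n=\rho_{n-1}+\sum_kj(s_k)\,\ell^3\,\delta_{\xi(s_k)+\ell},\qquad w_k=\xi(s_k)+iv .
\]
In the following estimates, constants depend only on $\rho_{n-1}$. The contributions to $T_n(w_k)$ are $-j(s_k)+O(v)$ from $\rho_{n-1}$, and $j(s_k)+O(\varepsilon)$ from the $k$-th new atom. For small $\varepsilon$, the $k'$-th new atom is at distance at least $c|k-k'|d$ from $w_k$, so the other new atoms contribute $O(\varepsilon^3)$. The three contributions to $I_n(w_k)$ are $s_k+O(v)$, $O(\ell)$ and $O(\varepsilon^3d)$. Hence
\[
|T_n(w_k)|\leq C_n\varepsilon,\qquad|I_n(w_k)-s_k|\leq C_n\varepsilon d .
\]
Fix $\varepsilon$, independently of $d$, so small that also $(C_n+2)\varepsilon\leq1/(4n)$. Let
\[
E_n=\bigcup_k\big[I_n(w_k)+v/n,\ I_n(w_k)+2v/n\big].
\]
The $k$-th interval lies within $d/4$ of $s_k$. So $E_n\subset E_{n-1}$, its gaps have length at least $d/2$, and $\lambda_n=\varepsilon^2d/n$. The added mass is $O(d^2)$. We can therefore take $d=d_n$ so small that:
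\begin{itemize}
\item[(1)] the added mass is at most $1000^{-n}$, and $\ell\leq2^{-n-1}$;
\item[(2)] at each point $w$ chosen at a stage $n'<n$, the new atoms change $I$ and $T$ by at most $2^{-n}\Im w/(2n')$;
\item[(3)] $r_n\geq2$ and $\log r_n\geq(1-1/n)\log(1/\lambda_n)$.
\end{itemize}

By induction, $\rho_n$ is supported in $[0,5-2^{-n}]$. Indeed, (1) gives
\[
I_{n-1}(5-3\cdot2^{-n-1})\leq\frac1{16}+16\sum_{n'\geq1}4^{n'}1000^{-n'}<\frac14,
\]
so $\xi(s_k)+\ell\leq5-2^{-n}$. Thus $\rho_n$ increases to a measure $\rho_\infty$ on $[0,5]$ of finite mass $\mu\geq1$. Since $r_nd_n/2\geq\lambda_{n-1}/4$, condition (3) and Lemma \ref{lem:falconer} show that $E=\bigcap_nE_n$ has Hausdorff dimension one.

Let $\rho=\rho_\infty/\mu$. Let $\calB$ be the spectral measure, for the vector $1\in L^2(\rho)$, of multiplication by $t$ minus the projection onto $1$. It is a compactly supported probability measure, and the resolvent identity gives $m_\calB=m_\rho/(1-m_\rho)$. Hence $\psi=-1/(1+m_\calB)=m_\rho-1$, so $\rho$ is the measure of Section \ref{sec:prelim}.

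Fix $s\in E$ and put $\gamma=\mu/s\geq2$. Then $S_\gamma=\emptyset$. By (2), for each $n$ there is a point $w=\xi+iv$ of stage $n$ with
\[
|T_\infty(w)|\leq1/n,\qquad v/(2n)\leq s-I_\infty(w)\leq2v/n .
\]
For $z=Z_\gamma(w)$ this gives $\Im z\geq v^2/(2ns)$, while \eqref{eq:deriv} gives $|Z_\gamma'(w)|\leq4v/(ns)$. Therefore $\Im z\,|h'(z)|^2\geq ns/32$. The points $w$ and $z$ stay bounded as $n\to\infty$. From $h=z-\gamma/(1+m)$ we get $h'=1+(z-h)^2m'/\gamma$, so $\Im z\,|m'(z)|^2$ is unbounded on a bounded set. If $f$ were locally $1/2$-H\"older, the formula $m'(z)=\int(f(x)-f(\Re z))(x-z)^{-2}dx$ would bound this quantity. Thus every $\gamma\in\{\mu/s:s\in E\}$ is exceptional.
\end{proof}

\appendix
\section{Technical lemmas}\label{app:tools}

Three classical results are used above.

\begin{theorem}[Local Fatou theorem; {\citealp[Chapter VII]{Ste}}]\label{thm:fatou}
A harmonic function on $\Cp$ that is nontangentially bounded at every point of a set $A\subset\R$ has a nontangential limit at almost every point of $A$.
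\end{theorem}

\begin{theorem}[Lindel\"of; see {\citealp[Chapter 4]{Pom}}]\label{thm:lindelof}
Consider a bounded holomorphic function on an upper half-disc centered at $x_0\in\R$. If it has a limit along an arc ending at $x_0$, then it has the same nontangential limit at $x_0$.
\end{theorem}

\begin{lemma}[{\citealp[Example 4.6]{Fal}}]\label{lem:falconer}
Let $E_0\supset E_1\supset\cdots$ be finite unions of disjoint closed intervals whose lengths tend to $0$, with $E_0$ a single interval. Suppose that each interval of $E_{n-1}$ contains at least $r_n\geq2$ intervals of $E_n$, separated by gaps of length at least $e_n$, where $e_n$ is strictly decreasing. Then
\[
\dim_H\bigcap_nE_n\geq\liminf_{n\to\infty}\frac{\log(r_1\cdots r_{n-1})}{-\log(r_ne_n)}.
\]
\end{lemma}

\section{Proof of Lemma \ref{lem:super}}\label{app:super}

Write $\partial=\partial/\partial w$ and $L=v^2\partial\bar\partial$, one quarter of the hyperbolic Laplacian. We shall construct a smooth real function $V$ such that, with absolute constants,
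\begin{equation}\label{eq:V}
|V-\log N|\leq C,\qquad|v\,\partial V|\leq CY/N,\qquad LV\geq c\,(Y/N)^2 .
\end{equation}
The lemma then follows with $H=e^{-\delta V}$, since $LH=-\delta H\,(LV-\delta|v\,\partial V|^2)\leq0$ for $\delta\leq c/C^2$.

The function $V$ has two parts. The first is subharmonic, and strictly so where $Y>2|\Psi|$. We show that this region is empty in only two explicit cases. The second part is a bounded correction that handles these two cases and the region where $Y/N$ is small. A compactness argument combines the two parts.

\subsection{Admissible pairs}

For compactness we must allow mass at infinity. Let $c_0\in\R$, and let $\sigma\neq0$ be a finite positive measure on the circle $\widehat\R=\R\cup\{\infty\}$. We call
\begin{equation}\label{eq:admissible}
T(w)=c_0+\int\big[(1+t^2)^2\phi_w^2\overline{\phi_w}-t\big]d\sigma(t),\qquad
\Psi(w)=c_0+\int\big[(1+t^2)^2\phi_w^3-t\big]d\sigma(t)
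\end{equation}
an \emph{admissible pair}. At $t=\infty$ the integrands are $2w+\bar w$ and $3w$. They and all their derivatives in $w,\bar w$ are continuous on $\widehat\R\times\Cp$. Note that $T(i)=c_0+i\sigma(\widehat\R)$.

Put $d\rho=(1+t^2)^2d\sigma$ on $\R$, $\sigma_\infty=\sigma(\{\infty\})$, $Y=\Im T$ and $N=|T|$. The pair \eqref{eq:defs} is admissible, with $\sigma_\infty=0$ and $c_0=\int t\,d\sigma$. The class is preserved by the \emph{rescalings}
\[
(T,\Psi)(w)\mapsto\lambda\,(T,\Psi)(aw+a'),\qquad\lambda,a>0,\quad a'\in\R .
\]
To see this, substitute $t=at'+a'$. Written as integrands against $\rho$, the old and new compensating terms differ by $O((1+t^2)^{-2})$, so only $c_0$ has to be adjusted.

The measure $v(1+t^2)^2|\phi_w|^4d\sigma$ on $\widehat\R$ has mass $Y(w)>0$. Normalize it to a probability measure, and let $\zeta_k=\zeta_k(w)$ be the mean of the unimodular function $((t-\bar w)/(t-w))^k$. From $\phi_w-\overline{\phi_w}=2iv|\phi_w|^2$ and $\partial\phi_w=\phi_w^2$ we obtain
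\begin{equation}\label{eq:ids}
\Psi-T=2iY\zeta_1,\quad v\,\partial T=2Y\zeta_1,\quad v\,\bar\partial T=Y,\quad v\Psi'=3Y\zeta_2,\quad v^2|\Psi''|\leq12Y .
\end{equation}
Consequently $v\,\partial Y=-iY(\zeta_1-\frac12)$ and $LT=v^2\partial(Y/v)=iY(1-\zeta_1)$. Thus $LY=Y(1-\Re\zeta_1)$, and
\begin{equation}\label{eq:logY}
v\,\partial\log Y=-i\big(\zeta_1-\tfrac12\big),\qquad L\log Y=\tfrac34-|\zeta_1|^2 .
\end{equation}
The variance bound $|\zeta_2-\zeta_1^2|\leq1-|\zeta_1|^2$, and Jensen's inequality applied to $\cos2x=2\cos^2x-1$, give
\begin{equation}\label{eq:moments}
|\zeta_2|\geq2|\zeta_1|^2-1,\qquad\Re\zeta_2\geq2(\Re\zeta_1)^2-1 .
\end{equation}
The Harnack property and \eqref{eq:mass} hold for every admissible pair, and $N$ is comparable to $|\Psi|+Y$.

\subsection{A subharmonic substitute for $\log N$}

Let $\theta(q)=\exp(-400q/(1-4q))$ for $0\leq q<1/4$, and $\theta(q)=0$ for $q\geq1/4$. Then $\theta$ is smooth and $-\theta'\geq400\,\theta$. Let $\Xi$ be the smooth function on $[0,\infty)$ with $q\,\Xi'(q)=1-\theta(q)$ and $\Xi(q)=\log q$ for $q\geq1/4$. Define
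\[
U=\log Y+\tfrac12\,\Xi(q),\qquad q=|\Psi|^2/Y^2 .
\]
Where $Y\leq2|\Psi|$ we have $U=\log|\Psi|$. So $U$ is a smooth function of $(\Psi,Y)\in(\mathbb C\times[0,\infty))\setminus\{(0,0)\}$, and it increases by $\log\lambda$ when $(\Psi,Y)$ is multiplied by $\lambda$. Together with \eqref{eq:ids}, this gives
\begin{equation}\label{eq:U}
|U-\log N|\leq C,\qquad|v\,\partial U|\leq CY/N .
\end{equation}

\begin{lemma}\label{lem:U}
For every admissible pair, $LU\geq\theta(q)/100$.
\end{lemma}
\begin{proof}
Where $\Psi\neq0$, we have $L\log q=-2L\log Y$ and $v\,\partial\log q=3Y\zeta_2/\Psi+i(2\zeta_1-1)$. The chain rule gives
\[
LU=\theta(q)\big(\tfrac34-|\zeta_1|^2\big)-\tfrac12\,\theta'(q)\,\big|3\zeta_2+i(2\zeta_1-1)\Psi/Y\big|^2 .
\]
This extends by continuity to isolated zeros of $\Psi$. It also holds if $\Psi\equiv0$, since then $\zeta_2\equiv0$.

We may assume $q<1/4$. If $|\zeta_1|\leq6/7$, the first term is at least $3\theta/196$ and the second is nonnegative. If $|\zeta_1|>6/7$, then \eqref{eq:moments} gives
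\[
\big|3\zeta_2+i(2\zeta_1-1)\Psi/Y\big|\geq6|\zeta_1|^2-|\zeta_1|-\tfrac72\geq\tfrac5{98}>\tfrac1{20},
\]
so $LU\geq-\theta/4+\theta/2$.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that an admissible pair satisfies $Y\leq2|\Psi|$ on all of $\Cp$. Then there are $a>0$ and $t_0\in\R$ such that either
\begin{equation}\label{eq:models}
\Psi=\frac a{(t_0-w)^3},\quad Y=\frac{av}{|t_0-w|^4},\qquad\text{or}\qquad\Psi=3a(w-t_0),\quad Y=av .
\end{equation}
\end{lemma}
\begin{proof}
The hypothesis implies that $\Psi$ has no zeros in $\Cp$. So $\Gamma=\{\Re\Psi=0,\ \Im\Psi<0\}$ is closed in $\Cp$. We show that $\Gamma$ consists of finitely many curves, deduce that $\Psi$ is rational, and count its zeros.

On $\Gamma$ we have $Y(1+2\Re\zeta_1)=\Im\Psi=-|\Psi|\leq-Y/2$. So $\Re\zeta_1\leq-3/4$, and $\Re\zeta_2\geq1/8$ by \eqref{eq:moments}. Hence
\[
\Re\Psi'\geq\frac{3Y}{8v}\geq\frac{|\Psi'|}8\qquad\text{on }\Gamma .
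\]
By the implicit function theorem, $\Gamma$ is locally a graph $\xi=\xi(v)$ with $|\xi'|\leq8$. Since $\Gamma$ is closed, each component is such a graph over all of $(0,\infty)$. The bound on $\Psi''$ and the Harnack property give an absolute $c>0$ such that $\Re\Psi'>0$ on the segment $[w-cv,w+cv]$ for each $w\in\Gamma$. Distinct graphs are therefore at least $cv$ apart at height $v$. On the other hand, any two are at most $16v+O(1)$ apart as $v\to\infty$. So there are at most $1+16/c$ graphs, and each ends at a single real point.

Take a real point that is not one of these ends. In a half-disc around it, $\Psi$ omits the ray $-i[0,\infty)$. So $R=\sqrt{-i\Psi}$ is holomorphic with positive real part there. Map the half-disc conformally onto $\Cp$; the map extends analytically across the open diameter. The Nevanlinna representation of $iR$ shows that $\lim_{v\downarrow0}v|R(\xi+iv)|$ is finite at every $\xi$ in the open diameter, and zero except at countably many points, which correspond to atoms. By \eqref{eq:mass},
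\[
\rho([\xi-v,\xi+v])/v\leq4v^2Y\leq8\,\big(v|R(\xi+iv)|\big)^2 .
\]
Thus $\rho$ has no atoms on the diameter, and its symmetric derivative vanishes there outside a countable set. A measure gives no mass to the set where its symmetric derivative vanishes, so $\rho$ is zero on the diameter.

It follows that $\rho=\sum_{j=1}^ka_j\delta_{t_j}$ with $k\geq0$ and $a_j>0$, and that
\[
\Psi(w)=c_1+3\sigma_\infty w+\sum_{j=1}^k\frac{a_j}{(t_j-w)^3},\qquad c_1\in\R .
\]
Consider the three cases $\sigma_\infty>0$; $\sigma_\infty=0\neq c_1$; and $\sigma_\infty=c_1=0$. In the last two, $k\geq1$. The number of zeros of $\Psi$ in $\mathbb C$, with multiplicity, is $3k+1$, $3k$ and $3k-3$ respectively. Since $\Psi'>0$ on the real line away from the poles, the real zeros are simple, and they number $k+1$, $k$ and $k-1$. There are no other zeros, by the hypothesis and symmetry. This leaves only $k=0$ in the first case and $k=1$ in the third, which is \eqref{eq:models}.
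\end{proof}

\subsection{A bounded correction}

Let $\chi$ be a smooth function equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. With $y=Y/|\Psi|$, define
\[
b=\chi(y)\Big(-\frac{\Im\Psi}{|\Psi|}+y^2-4y^3\Big),
\]
and $b=0$ where $\Psi=0$. This is a smooth function of $(\Psi,Y)\neq(0,0)$, homogeneous of degree zero. Hence
\begin{equation}\label{eq:b}
|b|\leq C,\qquad|v\,\partial b|\leq CY/N .
\end{equation}

\begin{lemma}\label{lem:b}
There is an absolute $\varepsilon_0\in(0,1)$ such that $Lb\geq\frac14(Y/N)^2$ wherever $Y\leq\varepsilon_0N$. For the pairs in \eqref{eq:models}, $Lb>0$ on all of $\Cp$.
\end{lemma}
\begin{proof}
Suppose $y\leq1$, and let $\vartheta$ be a local branch of $\arg\Psi$. It is harmonic, and \eqref{eq:ids} gives $|\sin\vartheta|\leq3y$ and $|v\,\partial\vartheta|=|v\,\partial\log|\Psi||\leq3y/2$. So $L(\sin\vartheta)=-\sin\vartheta\,|v\,\partial\vartheta|^2=O(y^3)$. Next, $L(y^k)=y^k\,(kL\log Y+k^2|v\,\partial\log y|^2)$. By \eqref{eq:logY}, $L(y^3)=O(y^3)$ and
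\[
L(y^2)=y^2\big(\tfrac32-2|\zeta_1|^2+|2\zeta_1-1|^2\big)+O(y^3)=y^2\big(\tfrac12+2|\zeta_1-1|^2\big)+O(y^3).
\]
Thus $Lb\geq y^2/2-Cy^3$. Since $\big||\Psi|-N\big|\leq2Y$, the first assertion follows.

For the pairs in \eqref{eq:models}, put $\varphi=\arg(w-t_0)$ and $x=\sin\varphi\in(0,1]$. Then $b$ depends on $\varphi$ alone, and $Lb=\frac14x^2\,b_{\varphi\varphi}$. For the first pair, $y=x$ and $\Im\Psi/|\Psi|=\sin3\varphi$, so
\[
b=-3x+x^2,\qquad b_{\varphi\varphi}=2+3x-4x^2\geq1 .
\]
For the second pair, $y=x/3$ and $\Im\Psi/|\Psi|=x$, so
\[
b=-x+\frac{x^2}9-\frac{4x^3}{27},\qquad b_{\varphi\varphi}=\frac{2+x(1-4x+12x^2)}9\geq\frac29 .\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

Let $\mathfrak X$ be the set of admissible pairs with $N(i)=1$ and $Y(i)\geq\varepsilon_0$. These conditions read $c_0^2+\sigma(\widehat\R)^2=1$ and $\sigma(\widehat\R)\geq\varepsilon_0$. So $\mathfrak X$ is compact when $\sigma$ is given the weak topology. By \eqref{eq:admissible}, $LU$ and $Lb$ are continuous on $\mathfrak X\times\Cp$.

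Let $B(w,k)$ be the hyperbolic disc with center $w$ and radius $k$, let $dA$ denote hyperbolic area, and let $\omega_k$ be the area of this disc. The functions
\[
\Phi_k=k\int_{B(i,k)}LU\,dA+Lb(i),\qquad k=1,2,\dots,
\]
are continuous on $\mathfrak X$. They are nondecreasing in $k$ by Lemma \ref{lem:U}. We claim that at each point of $\mathfrak X$ some $\Phi_k$ is positive. This is clear if $LU\not\equiv0$. If $LU\equiv0$, then $Y\leq2|\Psi|$ everywhere by Lemma \ref{lem:U}, and $Lb(i)>0$ by Lemmas \ref{lem:rigid} and \ref{lem:b}. By compactness, there are absolute constants $k$ and $c>0$ with $\Phi_k\geq c$ on $\mathfrak X$.

For any admissible pair, define
\[
V(w)=\frac1{\omega_k}\int_{B(w,k)}U\,dA+\frac{b(w)}{k\,\omega_k}.
\]
The first term is the mean of $U(\xi+vw')$ over $w'\in B(i,k)$. So the first two bounds in \eqref{eq:V} follow from \eqref{eq:U}, \eqref{eq:b} and the Harnack property.

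The third bound is invariant under rescalings, so it suffices to check it at $w=i$ when $N(i)=1$. The hyperbolic Laplacian commutes with averaging over discs of a fixed radius. Hence $LV(i)=\Phi_k/(k\omega_k)$, where $\Phi_k$ is defined by the same formula for every admissible pair. If $Y(i)\geq\varepsilon_0$, then $\Phi_k\geq c\geq c\,Y(i)^2$. If $Y(i)<\varepsilon_0$, then $\Phi_k\geq Lb(i)\geq Y(i)^2/4$ by Lemmas \ref{lem:U} and \ref{lem:b}. This proves \eqref{eq:V}, and with it Lemma \ref{lem:super}. \qed

\end{document}
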